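# Exact Sampled Softmax with Inverted Multi-Index: Optimal Exponents and Matching Lower Bounds

Claude

*Autonomous unpublished manuscript*

## Abstract

Sampled softmax trains a classifier from a few negative classes per example, and adaptive samplers often draw these classes from an inverted index. Such samplers accept a biased gradient in exchange for speed. We determine the worst-case cost of this approach and show that the bias does not improve its exponent. Let $\beta$ bound the product of the query and class norms, so that $\beta$ is the inverse temperature for cosine logits. We construct an inverted multi-index that returns exact, independent softmax samples and supports adaptive changes to the embeddings. A sample and an update each cost $e^{(3-2\sqrt2+o(1))\beta}\approx e^{0.172\beta}$, up to factors polynomial in the dimension and in the logarithm of the number $N$ of classes. When $N\ge e^\beta$, the MIDX and kernel samplers need $e^{(1/2-o(1))\beta}$ operations even to be roughly accurate. More generally, we obtain the whole trade-off between update cost and sampling cost, for every fixed ratio $\ln N/\beta$. We prove it optimal among index samplers, including biased ones with arbitrarily learned codebooks of polynomially sublinear size.

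## 1 Introduction

Language models, recommenders and extreme classifiers score a query against $N$ class embeddings and normalize the scores by a softmax. The gradient of the resulting loss is an expectation over all classes. Sampled softmax (Bengio and Senécal, 2008) estimates it from a few classes drawn from a proposal distribution. When the proposal misses the classes that carry the probability, the estimate is badly biased.

Adaptive proposals are designed to find those classes. The MIDX sampler of Chen et al. (2025) quantizes the embeddings, weights the cells of an inverted multi-index by their codewords, and samples uniformly within a cell. Its bias bound grows exponentially with the largest residual logit, and its exact variant evaluates all $N$ logits. Chen et al. therefore propose to learn codewords that reduce the divergence from the softmax. This leaves two questions. How cheap can such a sampler be with the best possible index? How much more does it cost to remove the bias entirely?

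We answer both in the worst case over embedding tables. Suppose that the classes have norm at most $1$ and the queries have norm at most $\beta$. For $u\ge0$ define
$$
\lambda=\min\Big\{1,\frac{\ln N}{\beta}\Big\},\qquad
\kappa(u,\lambda)=\Big(\max_{0\le\alpha\le\lambda}\big[\sqrt{\alpha(1-\alpha^2)}-\alpha\sqrt u\,\big]\Big)^2. \tag{1}
$$
If a class may be written into $e^{(u+o(1))\beta}$ cells, then the optimal cost of a sample is $e^{(\kappa(u,\lambda)+o(1))\beta}$.

Our contributions are the following.

- **An exact dynamic sampler.** We attain (1) for every $u$ with exact, independent samples. The guarantee holds when queries and updates depend on earlier samples, as they do in training (Theorems 1 and 2).
- **A matching lower bound.** Any index sampler with a smaller exponent almost always misses a class of softmax probability $1-o(1)$ on some input. The bound needs no complexity assumption and allows learned codebooks (Theorem 3).
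- **A separation from existing designs.** For $N\ge e^\beta$, static proposals have exponent at least $1$, and MIDX and kernel proposals have exponent at least $1/2$ (Theorem 4). The optimum with equal update and sampling costs is $3-2\sqrt2$.
- **Unbiased training.** One call gives unbiased estimates of the full softmax loss and its gradient, so the convergence rate has no bias term (Theorem 5).

The results are asymptotic and the hidden factors are large. We report no experiments.

## 2 Related Work

We review work on the softmax itself, and then the search techniques on which our proofs build.

### 2.1 Efficient Softmax

Adaptive proposals have been built from kernel features (Blanc and Rendle, 2018; Rawat et al., 2019), hash tables (Spring and Shrivastava, 2017), and clusters (Chen et al., 2025; Bendada and Salha-Galvan, 2026). Mussmann et al. (2017) obtain exact samples given an exact top-$k$ oracle, and Zharkov et al. (2026) estimate attention from such an oracle. Both leave the cost of retrieval to the oracle.

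The closest worst-case results concern kernel sums. For centered unit-norm embeddings, the hashing estimators of Charikar and Siminelakis (2017) approximate the partition function in time about $e^{\beta/2}$. Charikar et al. (2020) improve this to about $e^{0.173\beta}$ by recursive data-dependent hashing. Our balanced exponent is numerically close to theirs, and we share their idea of treating each similarity level separately. Their structure is static, returns an approximate sum, and has no matching lower bound. Asymmetric hashing for kernel sums is studied in the manuscript *Faster Kernel Density Estimation via Hashing Based Time–Space Tradeoffs* (2025).

### 2.2 Maximum Inner Product Search

Our cells are the asymmetric spherical filters used for near-neighbor search (Becker et al., 2016; Andoni et al., 2017; Christiani, 2017), arranged as an inverted multi-index (Babenko and Lempitsky, 2014). We also use recentering (Andoni and Razenshteyn, 2015), the idea of filters without false negatives (Ahle, 2017), and lazily generated exponential clocks (Maddison et al., 2014; Mussmann et al., 2017). Andoni et al. (2026) observed that fair sampling protects a near-neighbor index against adaptive queries.

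A softmax can place comparable mass at every similarity level, whereas a near-neighbor query separates only two levels. Our main step in the upper bound shows that, after a simple centering, the intermediate levels cost nothing extra anywhere on the trade-off curve.

Our lower bound uses the hypercontractive method of Andoni et al. (2017), whose list-of-points bound assumes data-independent cells. Andoni and Razenshteyn (2016) allow learned hash functions of short description in the locality-sensitive hashing model. We handle learned, overlapping and weighted cells along the entire curve.

## 3 Preliminaries

### 3.1 Full Softmax

A *table* consists of at most $N$ embeddings $\boldsymbol q_i\in\mathbb R^D$ with $\|\boldsymbol q_i\|\le1$. A query satisfies $\|\boldsymbol z\|\le\beta$, where $\beta\ge1$ and $N\ge2$. We write
$$
o_i=\boldsymbol z^\top\boldsymbol q_i,\qquad Z=\sum_i e^{o_i},\qquad P(i|\boldsymbol z)=e^{o_i}/Z .
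$$
For a label $y$, the loss is $\ell=\ln Z-o_y$, and its gradient is $\mathbb E_{i\sim P}[\nabla o_i]-\nabla o_y$.

Running times count real arithmetic operations, elementary functions and random draws. The notation $\tilde O$ hides a constant depending on $\varepsilon$ and $u$, and a polynomial of absolute degree in $D$, $\log N$ and $\log(1/\zeta)$. Here $\varepsilon$ is a slack in the exponent and $\zeta\le1/2$ is a failure probability.

### 3.2 Sampled Softmax

Sampled softmax computes its loss from the label and the drawn classes alone. We study the following family of ways to draw them.

**Definition 1.** An *index sampler* has three parts.

1. A *codebook* is a bit string computed in any way from the table.
2. An *assignment rule* maps the codebook and an embedding to a set of cells. A class stored in a cell is an *entry*.
3. A *weight rule* maps the codebook and a query to cell weights $w_c\ge0$. The cells of positive weight are *opened*.

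The sampler draws entries without replacement, with probability proportional to the weights of their cells, and may stop at any time. All three parts may use shared randomness independent of the table and the query. The *replication* $U$ bounds the expected average number of entries per class. The *cost* $T$ bounds the expected number of opened cells plus draws. Both bounds must hold for every table and query.

Drawing with replacement is covered by discarding repeated entries. The family thus includes uniform sampling, MIDX, and retrieval of hash buckets. It also includes trees that select leaves by any computation on the codebook and then read those leaves.

We will use an equivalent description of the draws. Give each entry of weight $w>0$ a *clock* $E/w$, where the variables $E$ are independent standard exponentials. The entries are then drawn in increasing order of their clocks.

## 4 Sampling with Inverted Multi-Index

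Fix $u\ge0$, write $\kappa=\kappa(u,\lambda)\le1$, and fix $\eta\in(0,1/4]$ with $1/\eta$ an integer. In this section $\lesssim$ hides a polynomial in $\beta$ whose degree and coefficients depend only on $\eta$ and $u$.

### 4.1 Coarse Quantization

We first divide the classes into a few groups. Each group has a center that is close to its members and also gives a lower bound on $Z$.

**Lemma 1.** *The table can be maintained deterministically as $O(\eta^{-1}\log N)$ groups. Each group $\mathcal G$ has a center $\boldsymbol m$ such that, for all $i\in\mathcal G$ and all queries,*
$$
\|\boldsymbol q_i-\boldsymbol m\|\le1+\eta,\qquad Z\ge\tfrac14|\mathcal G|\,e^{\boldsymbol z^\top\boldsymbol m-\eta\beta}. \tag{2}
$$
*An insertion or deletion causes $O(\eta^{-2}\log N)$ classes to be regrouped, amortized.*

*Proof.* Given centers $\boldsymbol m_1,\dots,\boldsymbol m_k$, let $R_j$ be the set of classes at distance more than $1+\eta$ from each of $\boldsymbol m_1,\dots,\boldsymbol m_{j-1}$. The groups are $\mathcal G_j=R_j\setminus R_{j+1}$, and we keep $R_{k+1}$ empty.

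To *rebuild at $j$*, discard the centers from $j$ onward. If $R_j$ is nonempty, let $\boldsymbol m_j$ be its mean, record $n_j=|R_j|$, reset a counter for $j$, and continue with $j+1$. The mean squared distance to $\boldsymbol m_j$ is at most $1$. By Markov's inequality, at this moment
$$
|R_{j+1}|\le n_j/(1+\eta)^2\le(1-\eta)n_j .
$$

An insertion or deletion increments the counter of every $R_j$ that it changes. We then rebuild at the least $j$, if any, whose counter exceeds $\eta n_j/2$, with the convention $n_{k+1}=0$. Whenever $n_{j+1}$ is recorded, the counter of $j$ is at most $\eta n_j/2$, so $n_{j+1}\le(1-\eta/2)n_j$. Hence $k=O(\eta^{-1}\log N)$. A rebuild regroups $O(1/\eta)$ classes per unit of the counter that triggered it, and an operation increments at most $k+1$ counters. This gives the amortized bound.

Finally, at least $(1-\eta/2)n_j\ge n_j/2$ of the classes that defined $\boldsymbol m_j$ are still present. Their mean is within $\eta$ of $\boldsymbol m_j$, because the unit ball has diameter $2$. Jensen's inequality and $|\mathcal G_j|\le2n_j$ give (2). ∎

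For a class in a group with center $\boldsymbol m$, define unit vectors in $\mathbb R^{D+2}$ by
$$
\boldsymbol x_i=\Big(\frac{\boldsymbol q_i-\boldsymbol m}{1+\eta},\,*,\,0\Big),\qquad
\boldsymbol v=\Big(\frac{\boldsymbol z}{\beta},\,0,\,*\Big),
$$
where each $*$ is the nonnegative number that makes the norm $1$. With $t_i=\boldsymbol v^\top\boldsymbol x_i$ we have
$$
o_i=\boldsymbol z^\top\boldsymbol m+(1+\eta)\beta\,t_i. \tag{3}
$$

### 4.2 Inverted Multi-Index

We build an index for each *level* $\alpha\in\{0,\eta,2\eta,\dots,1-\eta\}$. At level $0$, each group has a single cell, which contains the whole group and is always opened.

For $\alpha>0$, put $A=\operatorname{artanh}\alpha$, $B=\lceil(1+\sqrt u)^2/\eta^2\rceil$ and $\sigma^2=2\beta/B$. Define the thresholds
$$
a=\sigma(\sqrt\kappa\cosh A+\sqrt u\sinh A),\qquad
b=\sigma(\sqrt u\cosh A+\sqrt\kappa\sinh A).
$$
Let $p(t)=\Pr[X\ge a,\ Y\ge b]$, where $X,Y$ are jointly Gaussian standard normals with correlation $t$. This function is nondecreasing in $t$ (Slepian, 1962).

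A multi-index has $B$ codebooks, each with $K=\lceil1/p(\alpha)\rceil$ independent standard Gaussian codewords $\boldsymbol c^l_k\in\mathbb R^{D+2}$. Its cells are the tuples $(k_1,\dots,k_B)$.

- A vector $\boldsymbol x$ is stored in every cell with $\boldsymbol x^\top\boldsymbol c^l_{k_l}\ge a$ for all $l$.
- A query $\boldsymbol v$ opens every cell with $\boldsymbol v^\top\boldsymbol c^l_{k_l}\ge b$ for all $l$.

Both sets of cells are Cartesian products, so they can be listed after computing $BK$ inner products.

**Lemma 2.** *We have $K\lesssim e^{\eta\beta}$. For fixed unit vectors $\boldsymbol x,\boldsymbol v$ with inner product $t$, the following hold.*

1. *In expectation, $\boldsymbol x$ is stored in $\lesssim e^{u\beta}$ cells and $\boldsymbol v$ opens $\lesssim e^{\kappa\beta}$ cells.*
2. *If $t\ge\alpha$, they share a cell with probability at least $2^{-B}$.*
3. *If $0\le\delta\le\min\{\alpha,\lambda\}$ and $t\le\alpha-\delta$, the expected number of shared cells is $\lesssim e^{(\kappa-\delta)\beta}$.*

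*Proof.* Expanding the squares, and using $\cosh^2A=1/(1-\alpha^2)\le1/\eta$, gives
$$
h:=a^2/\sigma^2+u=b^2/\sigma^2+\kappa\le(1+\sqrt u)^2/\eta .
$$
For $0\le t\le\alpha$, put $\theta=A-\operatorname{artanh}t\ge0$. The subtraction formulas for $\cosh$ and $\sinh$ give
$$
\frac{a-tb}{\sqrt{1-t^2}}=\sigma\big(\sqrt\kappa\cosh\theta+\sqrt u\sinh\theta\big). \tag{4}
$$
In particular $a\ge tb$, and symmetrically $b\ge ta$.

At correlation $\alpha$, write $X=\alpha Y+\sqrt{1-\alpha^2}\,Y'$ with $Y'$ standard normal and independent of $Y$. By (4), the conditions $Y\ge b$ and $Y'\ge\sigma\sqrt\kappa$ imply $X\ge a$. The standard bound $\Pr[Y\ge s]\ge e^{-s^2/2}/(3+3s)$ for $s\ge0$ now gives
$$
K\lesssim e^{\beta h/B}\le e^{\eta\beta},\qquad K^B\lesssim e^{\beta h}.
$$

The two expectations in part 1 are at most $K^Be^{-Ba^2/2}$ and $K^Be^{-Bb^2/2}$, which proves that part. For part 2, each codebook independently contains a codeword passing both thresholds with probability at least $1-1/e$.

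For part 3, monotonicity of $p$ lets us take $t=\alpha-\delta\ge0$. Apply Markov's inequality to $\exp(s_1X+s_2Y)$ with the nonnegative coefficients $s_1=(a-tb)/(1-t^2)$ and $s_2=(b-ta)/(1-t^2)$. This gives
$$
p(t)\le\exp\Big(-\frac{b^2}2-\frac{(a-tb)^2}{2(1-t^2)}\Big).
$$
By (4), the expected number of shared cells is therefore
$$
K^Bp(t)^B\lesssim\exp\Big(\beta\big[\kappa-(\sqrt\kappa\cosh\theta+\sqrt u\sinh\theta)^2\big]\Big).
$$
Since $\operatorname{artanh}$ is convex on $[0,1)$ and vanishes at $0$, we have $\theta\ge\operatorname{artanh}\delta$. Hence
$$
(\sqrt\kappa\cosh\theta+\sqrt u\sinh\theta)^2\ \ge\ \frac{(\sqrt\kappa+\delta\sqrt u)^2}{1-\delta^2}\ \ge\ \delta ,
$$
where the last inequality follows from (1) and $\delta\le\lambda$. ∎

The convexity step says that a similarity gap is hardest to resolve when its lower end is $0$. It requires $\alpha-\delta\ge0$. We will control the classes with $t_i<0$ through (2) instead.

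To exclude false negatives, we use $J$ independent multi-indexes at each positive level. All groups use the same codewords and keep separate cells. The codewords never change.

**Lemma 3.** *For some $J=\tilde O(\beta)$, the following event $\mathcal E$ has probability at least $1-\zeta$. At every level $\alpha>0$, all unit vectors $\boldsymbol x,\boldsymbol v$ with $\boldsymbol x^\top\boldsymbol v\ge\alpha$ share a cell in some copy.*

*Proof.* We use the $\epsilon$-net theorem (Haussler and Welzl, 1987; Blumer et al., 1989). Suppose that a family of events, each of probability at least $\pi$, induces at most $\Pi$ subsets on any $2J$ sample points, and that $J\ge8/\pi$. Then $J$ independent samples meet every event, except with probability at most $2\Pi\,2^{-\pi J/2}$.

Here a sample point is a multi-index. Each pair $(\boldsymbol x,\boldsymbol v)$ defines the event that its two vectors share a cell, and Lemma 2 gives $\pi=2^{-B}$. On $2J$ multi-indexes, the outcomes are determined by $2JBK$ linear threshold tests on $\boldsymbol x$ and as many on $\boldsymbol v$. Thus $\Pi\le(2JBK+1)^{2(D+2)}$. Since $\log K=O(\beta)$, a union bound over the levels completes the proof. ∎

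### 4.3 Exact Sampler

For a given query, the *level of class $i$* is the largest level $\alpha\le\max\{t_i,0\}$. On $\mathcal E$, some opened cell of this level contains $i$. We call the entry in the lexicographically first such cell the *designated entry* of $i$.

> **Algorithm 1: Exact multi-index sampler**
>
> **Input:** a query $\boldsymbol z$. **Output:** a class $i^*$ and a number $F$.
>
> 1. For each group, with center $\boldsymbol m$, and each level $\alpha$, give the opened cells the weight $w=\exp\big(\boldsymbol z^\top\boldsymbol m+(1+\eta)\beta(\alpha+\eta)\big)$.
> 2. Set $F\leftarrow\infty$, and use fresh clocks for the entries.
> 3. While the smallest undrawn clock $E/w$ is less than $F$, draw that entry and let $i$ be its class. If the entry is designated and $Ee^{-o_i}<F$, set $F\leftarrow Ee^{-o_i}$ and $i^*\leftarrow i$.
> 4. Return $(i^*,F)$.

**Theorem 1.** *Fix any codewords in $\mathcal E$, any table and any query. Then $i^*\sim P(\cdot|\boldsymbol z)$, and $F$ is an independent exponential variable of rate $Z$. An entry of weight $w$ is drawn with probability at most $\min\{1,w/Z\}$.*

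*Proof.* Let $E_i$ be the exponential variable of the designated entry of $i$, and put $F_i=E_ie^{-o_i}$. A class of level $\alpha$ has $t_i\le\alpha+\eta$. By (3), its designated entry has weight at least $e^{o_i}$, so the clock of this entry is at most $F_i$. The algorithm therefore cannot stop before it finds the smallest $F_i$. The $F_i$ are independent exponentials with rates $e^{o_i}$, which gives the law of $(i^*,F)$.

An entry is drawn only if its clock is at most every $F_j$. For an undesignated entry, this has probability $w/(w+Z)$. For the designated entry of $i$, it has probability $w/(w+Z-e^{o_i})$, and $w\ge e^{o_i}$. Both probabilities are at most $\min\{1,w/Z\}$. ∎

**Implementation.** Only nonempty cells are stored, in balanced search trees that record their sizes. The opened entries of one group and level form a pool with a common weight $w$. If $s$ entries remain in a pool, its next clock arrives after an exponential time of rate $sw$ and belongs to a uniformly chosen remaining entry. Prefix sums of the cell sizes and a lazily generated random permutation locate this entry in time $\tilde O(\beta)$. Testing whether it is designated takes $O(JBKD)$ operations. Thus the clocks are never generated in full.

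### 4.4 Complexity Analysis

**Theorem 2.** *For all $\varepsilon>0$ and $u\ge0$, there is a sampler with the following properties, conditionally on an initial event of probability at least $1-\zeta$.*

1. *Given the past, every answer has the exact law in Theorem 1.*
2. *A query takes expected time $\tilde O(e^{(\kappa(u,\lambda)+\varepsilon)\beta})$.*
3. *Inserting, deleting or changing an embedding takes expected amortized time $\tilde O(e^{(u+\varepsilon)\beta})$. The expected space per class obeys the same bound.*

*This holds for sequences of operations of any length, chosen adaptively from earlier answers.*

*Proof.* The initial event is $\mathcal E$, and part 1 is Theorem 1. Because the answers have the same law for all codewords in $\mathcal E$, the sequence of operations is independent of the codewords given $\mathcal E$. The same is true of the groups, which are maintained deterministically. Since $\Pr(\mathcal E)\ge1/2$, we lose only a factor of $2$ by fixing the operations and averaging our nonnegative cost bounds over unconditioned codewords.

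Lemmas 1 and 2 then give part 3 and bound the time spent opening cells. It remains to count the draws. Fix a group $\mathcal G$ and a level $\alpha$ with weight $w$. Let $\nu_i$ be the expected number of opened cells containing $i$ in one copy. By Theorem 1, it suffices to bound
$$
\sum_{i\in\mathcal G}\nu_i\min\{1,w/Z\}. \tag{5}
$$
We use the inequality $(1+\eta)(\delta+\eta)\le\delta+3\eta$ for $0\le\delta\le1$. Together with (2), it gives
$$
|\mathcal G|\,w/Z\le4e^{(\alpha+4\eta)\beta}. \tag{6}
$$
At level $0$ we have $\nu_i=1$, so (5) is at most $4e^{4\eta\beta}$. For $\alpha>0$, put $\delta_0=\min\{\alpha,\lambda\}$ and split the classes into two sets.

*Classes with $t_i\ge\alpha-\delta_0$.* Let $\delta=\max\{0,\alpha-t_i\}$. Lemma 2 gives $\nu_i\lesssim e^{(\kappa-\delta)\beta}$, by part 1 if $\delta=0$ and by part 3 otherwise. Equation (3) gives $w/Z\le P(i|\boldsymbol z)\,e^{(\delta+3\eta)\beta}$. These classes therefore contribute $\lesssim e^{(\kappa+3\eta)\beta}$ in total.

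*Classes with $t_i<\alpha-\delta_0$.* Here $\nu_i\lesssim e^{(\kappa-\delta_0)\beta}$. If $\delta_0=\alpha$, then (6) bounds their contribution by $\lesssim e^{(\kappa+4\eta)\beta}$. Otherwise $\delta_0=\lambda<1$, so $N=e^{\lambda\beta}$ and their contribution is $\lesssim Ne^{(\kappa-\lambda)\beta}=e^{\kappa\beta}$.

Now sum over groups, levels and copies, and multiply by the time per draw. The result is $\tilde O(e^{(\kappa+5\eta)\beta})$ times a polynomial in $\beta$. Choosing $\eta\le\varepsilon/6$ absorbs that polynomial. ∎

Two choices of $u$ are of particular interest. For $u=0$, equation (1) becomes $\kappa=\max_{\alpha\le\lambda}\alpha(1-\alpha^2)$. For equal update and sampling costs, take
$$
u^*=\max_{0\le\alpha\le\lambda}\frac{\alpha(1-\alpha)}{1+\alpha}\le3-2\sqrt2 .
$$
Then $\sqrt{\alpha(1-\alpha^2)}\le(1+\alpha)\sqrt{u^*}$ on $[0,\lambda]$, with equality at the maximizer, so $\kappa(u^*,\lambda)=u^*$. Table 1 collects these values and the lower bounds of the next section.

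| Proposal | Regime | Entries per class | Sampling cost |
|---|---|---|---|
| Static | $N\ge e^\beta$ | – | at least $e^{\beta}$ |
| MIDX or kernel | $N\ge e^\beta$ | – | at least $e^{\beta/2}$ |
| Ours, $u=0$ | $\lambda\ge1/\sqrt3$ | $1$ | $e^{2\beta/(3\sqrt3)}\approx e^{0.385\beta}$ |
| Ours, $u=0$ | $\lambda\le1/\sqrt3$ | $1$ | $N^{1-\lambda^2}$ |
| Ours, $u=u^*$ | $\lambda\ge\sqrt2-1$ | $e^{(3-2\sqrt2)\beta}$ | $e^{(3-2\sqrt2)\beta}\approx e^{0.172\beta}$ |
| Ours, $u=u^*$ | $\lambda\le\sqrt2-1$ | $N^{(1-\lambda)/(1+\lambda)}$ | $N^{(1-\lambda)/(1+\lambda)}$ |

Table 1: Worst-case costs over tables of at most $N$ classes, omitting factors $\tilde O(e^{\varepsilon\beta})$.

## 5 Theoretical Analysis

This section shows that the exponent in Theorem 2 is optimal among index samplers, and then derives the consequences for training. The two lower bounds are proved in Appendix B.

### 5.1 Bias from Softmax Distribution

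#### 5.1.1 Index Proposals

**Theorem 3.** *Fix $u\ge0$, $\lambda\in(0,1]$, $\xi>0$ and $0<\kappa'<\kappa(u,\lambda)$, and let $\beta\to\infty$. Consider an index sampler for tables of $n\le e^{\lambda\beta}$ unit vectors in dimension $\lceil\beta^2\rceil$, with replication $U=e^{u\beta}$ and cost $T=e^{\kappa'\beta}$. Suppose that its codebook has at most $T+n^{1-\xi}$ bits and its cell addresses have $\beta^{O(1)}$ bits. Then there are a table, a query of norm $\beta$ and a class $i$ such that*
$$
P(i|\boldsymbol z)=1-o(1),\qquad\Pr[\,i\text{ is drawn}\,]=o(1).
$$

The theorem charges nothing for learning the codebook or for evaluating the two rules. Some limit on the codebook is necessary, because a codebook containing the whole table would let the weight rule compute the softmax for free.

Algorithm 1 is itself an index sampler. Its codebook is the list of centers, and its Gaussian codewords are the shared randomness. Since $\kappa$ is continuous in $u$, Theorems 2 and 3 determine the optimal exponent. It is the same for exact sampling as for merely finding a dominant class with constant probability.

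#### 5.1.2 Low-Rank Proposals

Several common samplers face a further obstacle, which holds regardless of the size of their codebooks.

**Theorem 4.** *Fix $0<\varepsilon<\lambda\le1$ and let $\beta\to\infty$. There is a table of at most $e^{\lambda\beta}$ unit vectors with the following property. If the proposals $Q(\cdot|\boldsymbol z)$ span a space of dimension at most $r$, then for some query a class of softmax probability $1-o(1)$ appears among $M$ independent draws with probability at most $2rMe^{-(\lambda-\varepsilon)\beta}$.*

A static proposal has $r=1$. For MIDX, $r$ is at most the number of nonempty cells, and for a kernel sampler it is at most the number of features. Both spend at least $r+M\ge2\sqrt{rM}$ operations per query. Taking $\lambda=1$ gives the first two rows of Table 1.

### 5.2 Gradient Bias

Consider the input of Theorem 3 with a label $y\ne i$. The full loss has $\partial\ell/\partial o_i=1-o(1)$. The corresponding derivative of the sampled softmax loss lies in $[0,1]$ and vanishes unless $i$ is drawn, so its expectation is $o(1)$. Below the exponent (1), the bias in this coordinate is therefore asymptotically as large as possible.

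At the exponent (1), the bias can be zero. From one call to Algorithm 1, define
$$
\hat{\boldsymbol g}=\nabla o_{i^*}-\nabla o_y,\qquad\hat\ell=-\ln F-\gamma-o_y ,
$$
where $\gamma$ is Euler's constant. Theorem 1 gives $\mathbb E\hat{\boldsymbol g}=\nabla\ell$. Since $-\ln(ZF)$ is a standard Gumbel variable, we also have $\mathbb E\hat\ell=\ell$ and $\operatorname{Var}\hat\ell=\pi^2/6$.

### 5.3 Convergence Rate

**Assumption 1.** The norm bounds of Section 3.1 hold for all parameters, as they do for cosine logits. Each $\boldsymbol q_i$ depends only on its own row of the embedding table, and the query encoder has separate parameters. The expected loss $\mathcal L$ is $S$-smooth, $\|\nabla o_j\|\le G$ for every $j$, and $\mathcal L(\boldsymbol\theta_0)-\inf\mathcal L\le\Delta$.

**Theorem 5.** *Under Assumption 1, run $R$ steps of stochastic gradient descent with $\hat{\boldsymbol g}$ and step size $s=\sqrt{\Delta/(2SG^2R)}$. Conditionally on $\mathcal E$,*
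$$
\frac1R\sum_{t=0}^{R-1}\mathbb E\|\nabla\mathcal L(\boldsymbol\theta_t)\|^2\le2G\sqrt{\frac{2S\Delta}{R}} .
$$
*After the index is built, the expected amortized cost of the output layer is $\tilde O(e^{(u^*+\varepsilon)\beta})$ per step, where $u^*\le3-2\sqrt2$.*

*Proof.* The estimate is unbiased given the past and has norm at most $2G$. The usual smoothness argument (Ghadimi and Lan, 2013) gives
$$
\mathbb E\mathcal L(\boldsymbol\theta_{t+1})\le\mathbb E\mathcal L(\boldsymbol\theta_t)-s\,\mathbb E\|\nabla\mathcal L(\boldsymbol\theta_t)\|^2+2Ss^2G^2 .
$$
Summing over $t$ proves the rate. A step makes one query and changes at most the two embeddings $\boldsymbol q_y$ and $\boldsymbol q_{i^*}$. The cost follows from Theorem 2 with $u=u^*$. ∎

## 6 Conclusion

We have determined the worst-case trade-off between replication and sampling cost for softmax samplers built on an inverted index. Exact sampling attains it, and neither bias nor a learned codebook of polynomially sublinear size improves it. Centering, overlapping cells and opening only part of the index suffice to reach the optimum.

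The optimality claim is limited to Definition 1 and to the worst table of at most $N$ classes. That table can have far fewer than $N$ classes, so larger or more structured tables may admit cheaper samplers. The lower bound does not cover graph search, compression by function inversion (McCauley, 2024), or batch methods based on fast matrix multiplication (Alman et al., 2016). Whether these give a smaller exponent for exact training remains open.

## Appendix A. Summary of Notations

| Notation | Description |
|---|---|
| $N$, $D$ | Bound on the number of classes; embedding dimension |
| $\beta$, $\lambda$ | Logit scale; $\min\{1,\ln N/\beta\}$ |
| $u$, $\kappa$ | Update and sampling exponents |
| $\alpha$, $\eta$ | Similarity level; spacing between levels |
| $B$, $K$, $J$ | Numbers of codebooks, codewords and copies |
| $U$, $T$ | Replication and cost of an index sampler |

## Appendix B. Proof Details

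### Appendix B.1 Proof of Theorem 3

We use two-function hypercontractivity (O'Donnell, 2014, Chapter 10). Let $\boldsymbol x$ be uniform on a Boolean cube, and obtain $\boldsymbol y$ by flipping each coordinate independently with probability $(1-\alpha)/2$. If $r,s>0$ and $rs=\alpha^2\le1$, then $\mathbb E[f(\boldsymbol x)g(\boldsymbol y)]\le\|f\|_{1+r}\|g\|_{1+s}$. For functions with values in $[0,1]$, it follows that
$$
\mathbb E[f(\boldsymbol x)g(\boldsymbol y)]\le(\mathbb Ef)^{1/(1+r)}(\mathbb Eg)^{1/(1+s)}. \tag{7}
$$

**Step 1: the instance.** Since $\kappa'<\kappa(u,\lambda)$, some $\alpha\in(0,1)$ with $\alpha\le\lambda$ satisfies $(\sqrt{\kappa'}+\alpha\sqrt u)^2<\alpha(1-\alpha^2)$. The infimum of $r\kappa'+su$ subject to $rs=\alpha^2$ is $2\alpha\sqrt{\kappa'u}$. We can therefore fix such $r,s$, and a number $\alpha'<\alpha$, with
$$
\kappa'+\alpha^2u+r\kappa'+su<\alpha'(1-\alpha^2). \tag{8}
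$$
Let $n=\lfloor e^{\alpha'\beta}\rfloor$. Since $\kappa'<\alpha'$, the codebook has at most $H=ne^{-\Omega(\beta)}$ bits.

Let $\mu$ be the uniform measure on $\{\pm D^{-1/2}\}^D$, where $D=\lceil\beta^2\rceil$. Draw $\boldsymbol q_1,\dots,\boldsymbol q_n$ independently from $\mu$ and choose a uniform index $I$. Obtain $\boldsymbol y$ from $\boldsymbol q_I$ by the noise described above, and put $\boldsymbol z=\beta\boldsymbol y$.

By Hoeffding's inequality and a union bound, with probability $1-o(1)$ we have $\boldsymbol y^\top\boldsymbol q_I\ge\alpha-\beta^{-1/4}$ and $\boldsymbol y^\top\boldsymbol q_j\le\beta^{-1/4}$ for all $j\ne I$. In that case $P(I|\boldsymbol z)=1-o(1)$. It suffices to show that $I$ is drawn with overall probability $o(1)$, since averaging then fixes an instance with both properties.

Put $M=\lceil\beta T\rceil$. By Markov's inequality, except with probability $2/\beta$, class $I$ has at most $\beta U$ entries, at most $M$ cells are opened, and at most $M$ entries are drawn. From now on we fix the shared randomness of the sampler, but not its clocks. All remaining bounds are uniform in this choice.

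**Step 2: removing underpopulated cells.** A learned codebook may make some cells much emptier than their measure suggests. We first isolate the region where this happens.

Let $\Gamma$ be the set of cell addresses, and put $L=\beta(1+\ln|\Gamma|)=\beta^{O(1)}$. Given the codebook, let $A_c$ be the set of cube points that are assigned to $c$ and to at most $\beta U$ cells in total. Then $\sum_c\mu(A_c)\le\beta U$.

Start with $V=\emptyset$. Call $c$ *deficient* if $\mu(A_c\setminus V)\ge L/n$ and fewer than $n\mu(A_c\setminus V)/2$ classes lie in $A_c\setminus V$. While a deficient cell exists, take the first one and add $A_c$ to $V$. This process has at most $n/L$ steps. Let $\Theta$ consist of the codebook and the sequence of chosen cells. The number of possible values of $\Theta$ is at most
$$
2^{H+1}(|\Gamma|+1)^{n/L}=e^{o(n)}. \tag{9}
$$

We claim that $\mu(V)\le1/\beta$ with probability $1-o(1)$. After $k\ge1$ steps, $V$ has measure at least $kL/n$ and contains fewer than $n\mu(V)/2$ classes. Fix a codebook and a sequence of $k$ cells whose union has measure $m\ge\max\{kL/n,1/\beta\}$. By the Chernoff bound, this union contains fewer than $nm/2$ classes with probability at most $e^{-nm/8}\le e^{-kL/16-n/(16\beta)}$. For $\beta\ge16$, a union bound over codebooks and sequences gives
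$$
\Pr[\mu(V)>1/\beta]\le2^{H+1}e^{-n/(16\beta)}\sum_{k\ge1}|\Gamma|^ke^{-kL/16}=o(1).
$$

Write $\mu_c=\mu(A_c\setminus V)$, and call $c$ *large* if $\mu_c\ge L/n$ and *small* otherwise. When the process ends, every large cell contains at least $n\mu_c/2$ entries.

**Step 3: bounding the draws.** We define functions $g_c(\boldsymbol y)\in[0,1]$ that depend on the table only through $\Theta$. If the query $\beta\boldsymbol y$ opens more than $M$ cells, set them all to $0$. Otherwise set
$$
g_c(\boldsymbol y)=\begin{cases}0&c\text{ is not opened},\\ 1&c\text{ is opened and small},\\ \min\{1,\tau w_c\}&c\text{ is opened and large}.\end{cases}
$$
Here $\tau$ is chosen so that $\sum_{c\text{ large}}n\mu_cg_c(\boldsymbol y)=16M$, and $\tau=\infty$ if this sum cannot reach $16M$. For every $\boldsymbol y$,
$$
\sum_cg_c(\boldsymbol y)\le M,\qquad\sum_c\mu_cg_c(\boldsymbol y)\le(16+L)M/n. \tag{10}
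$$

Suppose that at most $M$ cells are opened and that $\tau<\infty$. Given the table and the query, the number of entries with clock at most $\tau$ is a sum of independent indicators. Since $1-e^{-x}\ge\frac12\min\{1,x\}$, its mean is at least
$$
\sum_{c\text{ large}}\frac{n\mu_c}2\cdot\frac{g_c(\boldsymbol y)}2=4M .
$$
By the Chernoff bound, the first $M$ draws all have clocks at most $\tau$, except with probability $e^{-M}$. An entry in cell $c$ has such a clock with probability at most $g_c(\boldsymbol y)$.

Suppose also that $\boldsymbol q_I\notin V$ and that $I$ has at most $\beta U$ entries. Then $I$ is among the first $M$ draws with probability at most $e^{-M}+\sum_c\mathbf 1[\boldsymbol q_I\in A_c\setminus V]\,g_c(\boldsymbol y)$. This bound holds trivially when $\tau=\infty$. Thus it remains to prove $\mathbb E\,\Psi(\Theta,\boldsymbol q_I,\boldsymbol y)=o(1)$, where
$$
\Psi(\Theta,\boldsymbol x,\boldsymbol y)=\min\Big\{1,\ \mathbf 1[\boldsymbol x\in V]+\sum_c\mathbf 1[\boldsymbol x\in A_c\setminus V]\,g_c(\boldsymbol y)\Big\}.
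$$

**Step 4: the codebook reveals little about class $I$.** The embeddings are independent and identically distributed. The mutual information between $\boldsymbol q_I$ and $\Theta$ is therefore at most $1/n$ times the entropy of $\Theta$, and this is $o(1)$ by (9). By Pinsker's inequality, $\mathbb E\Psi$ changes by $o(1)$ if we replace $(\boldsymbol q_I,\boldsymbol y)$ by a pair with the same law that is independent of $\Theta$. After this replacement, the term $\mathbf 1[\boldsymbol x\in V]$ contributes $\mathbb E\mu(V)=o(1)$.

**Step 5: hypercontractivity.** Fix $\Theta$, and write $\bar g_c=\mathbb Eg_c(\boldsymbol y)$ and $\Lambda=(1+r)(1+s)$. The three positive numbers
$$
\frac{1-\alpha^2}\Lambda,\qquad\frac{s+\alpha^2}\Lambda,\qquad\frac{r+\alpha^2}\Lambda
$$
sum to $1$. The first two sum to $1/(1+r)$, and the first and third sum to $1/(1+s)$. By (7) and Hölder's inequality, the sum over cells in $\Psi$ has expectation at most
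$$
\sum_c\mu_c^{\frac1{1+r}}\bar g_c^{\frac1{1+s}}\le\Big(\sum_c\mu_c\bar g_c\Big)^{\frac{1-\alpha^2}\Lambda}\Big(\sum_c\mu_c\Big)^{\frac{s+\alpha^2}\Lambda}\Big(\sum_c\bar g_c\Big)^{\frac{r+\alpha^2}\Lambda}.
$$
By (10) and $\sum_c\mu_c\le\beta U$, the right side is at most
$$
\beta^{O(1)}\exp\Big(\frac\beta\Lambda\big[\kappa'+\alpha^2u+r\kappa'+su-\alpha'(1-\alpha^2)\big]\Big),
$$
which tends to $0$ by (8). ∎

### Appendix B.2 Proof of Theorem 4

Let $n=\lfloor e^{(\lambda-\varepsilon)\beta}\rfloor$. Choose $n$ unit vectors with pairwise inner products at most $\beta^{-1/4}$. Normalized random sign vectors in dimension $\lceil\beta^2\rceil$ have this property with probability $1-o(1)$. For $\boldsymbol z_i=\beta\boldsymbol q_i$ we then have $P(i|\boldsymbol z_i)=1-o(1)$.

The matrix $\big(Q(j|\boldsymbol z_i)\big)_{i,j}$ is stochastic and has rank at most $r$. Its eigenvalues have modulus at most $1$, so its trace is at most $r$. Some $i$ therefore has $Q(i|\boldsymbol z_i)\le r/n$. A union bound over the $M$ draws completes the proof. ∎
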